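# Variational Bayesian Stochastic Complexity of Misspecified Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a mixture model has redundant components and contains the true distribution, the Kullback information from the variational posterior to the Bayesian posterior grows like $\log n$. We ask whether this divergence persists when the model is wrong. For mixtures of exponential families, we determine both stochastic complexities up to bounded terms without assuming that the true distribution is a mixture. Their difference is bounded if and only if one explicit integral is finite, and in that case we compute its limit. For an open and dense set of true distributions on a compact set, the difference converges for every number of components exactly when the Dirichlet hyperparameter is less than half the dimension of a component.

## 1 Introduction

The Variational Bayesian (VB) method [1] replaces the joint posterior of hidden variables and parameters by a product distribution. Its error in Kullback information is the difference between the variational and the Bayesian stochastic complexities. In regular models this difference converges to a constant [14]. Mixtures with redundant components are not regular and need a separate theory.

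Watanabe and Watanabe [12] bounded the VB stochastic complexity of mixtures of exponential families. Wang and Yang [11] obtained matching upper and lower bounds, and Pham, Le and Ho [8] analyzed the terms of order one and the weak limits of the estimator. These results assume that the model contains the true distribution.

It was observed in [12] that, for the uniform prior on the weights and components with at least two parameters, the VB coefficient of $\log n$ equals an upper bound [13] on the Bayesian coefficient. This was read as evidence that the two posteriors are close. However, the estimates of Rousseau and Mengersen [10] show that the Bayesian coefficient is strictly smaller than that bound, so the two posteriors separate as $n$ grows.

In this paper we ask for which true distributions the two posteriors of a redundant mixture do stay close. The answer is governed by Lindsay's gradient function [7], which vanishes identically for a correct model. We obtain three results.

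1. A single formula gives the VB error up to a bounded term, for correct and incorrect models alike.
2. When the error is bounded, it converges to an explicit constant.
3. Under a small Dirichlet hyperparameter, bounded error is the generic case.

For generic true distributions, the expression in [13] also turns out to be the exact Bayesian coefficient. Thus the comparison made in [12] becomes valid once its assumption of a correct model is dropped.

The closest work on misspecified mixtures is that of Guha, Ho and Nguyen [6], who bound the posterior contraction rate when the best approximating mixture is finite. Polyanskiy and Sellke [9] prove that the gradient function of a generic finite sample is nondegenerate for one-dimensional gaussian mixtures. Our third result includes a counterpart for true distributions in any dimension.

Sections 2, 3 and 4 set up the model and the two learning methods. Section 5 states and proves the theorems, and Section 6 discusses them.

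## 2 Mixture of Exponential Family

A component has density $\exp\{b\cdot f(x)+f_0(x)-g(b)\}$, where $b\in B\subset R^M$ and $\nabla^2g$ is positive definite. The factor $e^{f_0}$ cancels from all likelihood ratios. We therefore treat $t=f(x)$ as the observation and write the model as

$$p_\theta(t)=\sum_{k=1}^K a_kc_{b_k}(t),\qquad c_b(t)=e^{b\cdot t-g(b)},\qquad \theta=\{a_k,b_k\}_{k=1}^K, \tag{1}$$

with $a_k\ge0$ and $\sum_ka_k=1$. The conjugate prior is

$$\varphi(\theta)=\frac{\Gamma(K\phi_0)}{\Gamma(\phi_0)^K}\prod_{k=1}^Ka_k^{\phi_0-1}\varphi(b_k),\qquad \varphi(b)\propto e^{\xi_0(b\cdot\nu_0-g(b))}, \tag{2}$$

where $\phi_0,\xi_0>0$ and $\nu_0\in\nabla g(B)$.

Let $P$ be the true law of $t$, and write $Pv=\int v\,dP$. We do not assume that $P$ is a mixture. Let $p^*=\sum_{j=1}^{K_0}a_j^*c_{b_j^*}$ maximize $P\log p_\theta$, where the $a_j^*$ are positive and the $b_j^*$ are distinct. The model is *redundant* if $R=K-K_0$ is positive. Up to sign, Lindsay's gradient function is

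$$h(b)=1-P(c_b/p^*). \tag{3}$$

A redundant model contains $(1-\epsilon)p^*+\epsilon c_b$. Differentiating at $\epsilon=0$ and using $\sum_ja_j^*h(b_j^*)=0$, we obtain

$$h\ge0\ \text{ on }B,\qquad h(b_j^*)=0\quad(1\le j\le K_0). \tag{4}$$

If the model is correct, then $h\equiv0$.

Put $u_\theta=p_\theta/p^*-1$ and $\omega(u)=u-\log(1+u)\ge0$. Then

$$H(\theta):=P\log\frac{p^*}{p_\theta}=\sum_ka_kh(b_k)+P\omega(u_\theta). \tag{5}$$

In particular, (4) implies that $p^*$ is optimal among mixtures with any number of components.

## 3 The Bayesian Learning

Let $X^n=(t_1,\dots,t_n)$ be an independent sample from $P$, with empirical measure $P_n$. Put $H_n(\theta)=P_n\log(p^*/p_\theta)$. The Bayesian stochastic complexity is

$$F(X^n)=-\log Z,\qquad Z=\int e^{-nH_n(\theta)}\varphi(\theta)d\theta. \tag{6}$$

Normalizing by $p^*$ has no effect on the difference of complexities studied below.

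Let $\lambda_0=(MK_0+K_0-1)/2$. For a correct model and $\phi_0=1$, the bound of Yamazaki and Watanabe [13] on the coefficient $\lambda$ of $\log n$ in $F$, as used in [12], is

$$\lambda\le\lambda_0+R\min\{1,M/2\}. \tag{7}$$

## 4 The Variational Bayesian Learning

### 4.1 The Variational Bayesian Framework

Let $Y^n=(y_i^k)$ be the indicators of the component labels, and let $\langle\cdot\rangle$ denote expectation. For distributions $Q(Y^n)$ and $r(\theta)$, put

$$\overline F[Q,r]=F(X^n)+\mathrm{KL}\big(Q\,r\,\|\,p(Y^n,\theta|X^n)\big).$$

Its global minimum is the VB stochastic complexity $\overline F(X^n)$. The error of the VB approximation is

$$\Delta(X^n)=\overline F(X^n)-F(X^n). \tag{8}$$

For correct models, the coefficient of $\log n$ in $\overline F$ is [12][11]

$$\overline\lambda=\lambda_0+R\min\{\phi_0,(M+1)/2\}. \tag{9}$$

### 4.2 Variational Posterior for the Mixture Model

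We use both partial minimizations. For fixed $r$, the optimal $Q$ has $\langle y_i^k\rangle_Q\propto\exp\langle\log a_kc_{b_k}(t_i)\rangle_r$, and the resulting value is

$$\overline F[r]=\mathrm{KL}(r\|\varphi)-nP_n\log\frac{\tilde p_r}{p^*},\qquad \tilde p_r=\sum_k\exp\langle\log a_kc_{b_k}\rangle_r. \tag{10}$$

For fixed $Q$, put $n_k=\sum_i\langle y_i^k\rangle_Q$ and $S_k=\sum_i\langle y_i^k\rangle_Q\,t_i$. The optimal $r$ is

$$r(\theta)\propto\varphi(\theta)e^{\ell_Q(\theta)},\qquad \ell_Q(\theta)=\sum_k\{n_k\log a_k+S_k\cdot b_k-n_kg(b_k)\}. \tag{11}$$

Let $\hat\theta$ maximize $\ell_Q$, so that $\hat a_k=n_k/n$. Substituting (11) gives

$$\overline F[Q]=nH_n(\hat\theta)+\mathrm{KL}\big(Q\,\|\,p(Y^n|X^n,\hat\theta)\big)+\Lambda(Q), \tag{12}$$

where

$$\Lambda(Q)=-\log\int e^{\ell_Q(\theta)-\ell_Q(\hat\theta)}\varphi(\theta)d\theta\ \ge0.$$

## 5 Main Results

Our conditions are as follows.

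**(i)** One of the following holds.

- (a) $B$ is a compact convex body in the interior of the natural parameter space, and $Pe^{s|t|}<\infty$ for all $s$.
- (b) $B$ is the whole natural parameter space and is open, and $P$ is supported in a compact convex set $T\subset\nabla g(B)$.

**(ii)** The points $b_j^*$ are interior to $B$, and (4) holds. Recall that (4) is automatic if $R>0$.

**(iii)** Suppose that $\sum_l\pi_l(t)e^{\beta_l\cdot t}=0$ $P$-almost surely, with at most $2K$ distinct vectors $\beta_l$ and polynomials $\pi_l$ of degree at most two. Then every $\pi_l$ is zero.

Condition (iii) is strong identifiability in the sense of Chen [4]. It holds for every $K$ if $P$ has a nonzero absolutely continuous part, or if $M=1$ and $P$ has infinite support.

Let $\rho(b)=\min\{1,\min_j|b-b_j^*|\}$, and define

$$I_n=\int_B\frac{\varphi(b)\,db}{\{h(b)+\rho(b)^2/\sqrt n+1/n\}^{\phi_0}},\qquad I=\lim_{n\to\infty}I_n=\int_B\frac{\varphi(b)}{h(b)^{\phi_0}}\,db\in[1,\infty]. \tag{13}$$

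We write $O_2(1)$ for a random variable whose second moment stays bounded as $n\to\infty$.

**Theorem 1.** *Under (i), (ii) and (iii),*

$$F(X^n)=(\lambda_0+R\phi_0)\log n-R\log I_n+O_2(1), \tag{14}$$

$$\overline F(X^n)=\overline\lambda\log n+O_2(1). \tag{15}$$

*Consequently,*

$$\Delta(X^n)=R\Big\{\log I_n-\Big(\phi_0-\frac{M+1}2\Big)_+\log n\Big\}+O_2(1). \tag{16}$$

*For a redundant model, $\Delta(X^n)$ is bounded in probability if and only if $I<\infty$.*

The leading term of $\overline F$ does not depend on $h$. Misspecification raises $F$ toward it.

To describe the limit, let $\theta^*$ be the parameter of $p^*$ in the $K_0$-component model, with coordinates $(a_1,\dots,a_{K_0-1},b_1,\dots,b_{K_0})$. Let $J$ be the Hessian of $H$ at $\theta^*$. Let $J_c$ be the complete-data Fisher information, whose determinant is $|J_c|=\prod_j(a_j^*)^{M-1}|\nabla^2g(b_j^*)|$.

For $m\ge0$ and $S\in R^M$, with $S\in mT$ in case (b), define a density on $(0,\infty)\times B$ by

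$$r_{m,S}(s,b)\propto s^{\phi_0+m-1}e^{-s}\,\varphi(b)e^{S\cdot b-mg(b)}.$$

Put $v_{m,S}(t)=\exp\langle\log sc_b(t)\rangle_{r_{m,S}}$ and

$$\Psi(m,S)=P(v_{m,S}/p^*)-\mathrm{KL}(r_{m,S}\|r_{0,0}),\qquad \log\overline I=\sup_{m,S}\Psi(m,S).$$

Jensen's inequality and the Gibbs variational inequality give $\Psi\le\log\langle e^{s(1-h(b))}\rangle_{r_{0,0}}=\log I$. Since $\Psi(0,0)\ge0$, we have $1\le\overline I\le I$.

**Theorem 2.** *Assume (i), (ii) and (iii), and that $I<\infty$ or $R=0$. Then, in $L^1$,*

$$\Delta(X^n)\longrightarrow\log\frac{K!}{R!}+\frac12\log\frac{|J_c|}{|J|}+R\log\frac I{\overline I}, \tag{17}$$

*where the last term is absent if $R=0$.*

The first term counts labelings, and the second is the error of a regular model [14]. The third is the cost of the redundant components. It tends to zero as $\phi_0\to0$, because $I\to1$.

**Theorem 3.** *Let $B$ and $T$ be as in (i)(b), and let $T$ have interior points. There is a set of probability measures on $T$, open and dense in total variation, with the following property. Each $P$ in it has a finite mixture $p^*$, with $K_0=K_0(P)$ components, for which $h\asymp\rho^2$. For all $K\ge1$ and $\phi_0>0$,*

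$$\Delta(X^n)=\begin{cases}\text{a constant}+o(1)\ \text{ in }L^1&(K\le K_0\ \text{ or }\ \phi_0<M/2),\\[2pt] (K-K_0)\log\log n+O_2(1)&(K>K_0,\ \phi_0=M/2),\\[2pt] (K-K_0)\min\{\phi_0-\frac M2,\frac12\}\log n+O_2(1)&(K>K_0,\ \phi_0>M/2).\end{cases} \tag{18}$$

Theorem 3 covers, for example, gaussian components with known covariance in any dimension and gamma components with known shape, both with untruncated conjugate priors.

In the proofs, $n$ is large, and $C$ denotes positive constants independent of $n$, $\theta$ and the data.

### 5.1 Bounds on the likelihood

Choose $\delta\in(0,1)$ so that the closed balls of radius $2\delta$ about the $b_j^*$ are disjoint and interior to $B$. Let $U_j$ be the concentric closed balls of radius $\delta$. Define

$$\alpha_j=\sum_{k:\,b_k\in U_j}a_k-a_j^*,\qquad \beta_j=\sum_{k:\,b_k\in U_j}a_k(b_k-b_j^*),$$

$$N(\theta)=\sum_j(|\alpha_j|+|\beta_j|)+\sum_ka_k\rho(b_k)^2,\qquad V(\theta)=\sum_ka_kh(b_k)+N(\theta)^2.$$

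Both $N$ and $V$ are bounded. Put $\epsilon_0=\min_ja_j^*/2$. If $N(\theta)\le\epsilon_0$, then some relabeling of $\theta$ belongs to

$$\mathcal M=\{\theta:\ b_j\in U_j\ \text{and}\ a_j\ge a_j^*/(2K)\ \text{for all }j\le K_0\}.$$

In case (a), put $\Omega=R^M$. In case (b), $\nabla g$ is a diffeomorphism onto an open convex set [3, Theorem 3.6]. We then take for $\Omega$ a bounded open neighborhood of $T$ whose closure lies in that set.

In case (b), the function $\sup_b\{b\cdot t-g(b)\}$ is bounded near $\overline\Omega$. Evaluating it at $t+\epsilon b/|b|$ shows that $c_b(t)\le Ce^{-\epsilon|b|}$ on $\Omega$. Also, $g\to\infty$ at finite boundary points of $B$. Hence every $t$-derivative of $c_b$ is bounded on $\Omega$ uniformly in $b$, and $c_b\to0$ uniformly as $b$ leaves compact subsets of $B$. We compactify $B$ by a point $\infty$ and set $c_\infty=0$.

**Lemma 1.** *For all $\theta$, $P|u_\theta|\ge N(\theta)/C$ and $H(\theta)\ge V(\theta)/C$.*

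**(Proof)** We use the compactness argument of [4]. Suppose that $P|u_\theta|/N(\theta)\to0$ along a sequence. Pass to a subsequence on which every $b_k$ converges, possibly to $\infty$. Let $\mathcal K_j$ be the set of labels with limit $b_j^*$, and let $\mathcal K'$ contain the other labels.

Define $\alpha_j',\beta_j'$ as above, but with sums over $\mathcal K_j$, and put

$$\Sigma_j=\sum_{k\in\mathcal K_j}a_k(b_k-b_j^*)(b_k-b_j^*)^T,\qquad N'=\sum_j(|\alpha_j'|+|\beta_j'|+\mathrm{tr}\,\Sigma_j)+\sum_{k\in\mathcal K'}a_k.$$

Then $N\le CN'$. For each $t$, Taylor's theorem gives

$$p_\theta-p^*=\sum_j\Big\{\alpha_j'c_{b}+\beta_j'\cdot\nabla_bc_{b}+\tfrac12\mathrm{tr}(\Sigma_j\nabla_b^2c_{b})\Big\}_{b=b_j^*}+\sum_{k\in\mathcal K'}a_kc_{b_k}+o(N').$$

Divide by $N'$ and take a subsequence on which all normalized coefficients converge. By Fatou's lemma, the limit function vanishes $P$-almost surely. By (iii), the normalized $\Sigma_j$, $\beta'_j$ and $\alpha'_j$ tend to zero. So do the remaining normalized weights, because $\sum_{\mathcal K'}a_k=-\sum_j\alpha_j'$. This contradicts the definition of $N'$.

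Next, $\omega$ is convex and $\omega(u)\ge\omega(|u|)$. Hence $P\omega(u_\theta)\ge\omega(P|u_\theta|)\ge N^2/C$, and (5) gives the second claim. **(Q.E.D)**

**Lemma 2.** *There are random variables $W_n\ge0$ with $\sup_nEW_n^4<\infty$ such that*

$$nH_n\ge nV/C-CW_n^2\ \ \text{for all }\theta,\qquad nH_n\le CnV+CW_n^2\ \ \text{if }N\le\epsilon_0. \tag{19}$$

**(Proof)** Fix a large $A$, and put $\|v\|=\max_{|\gamma|\le M+1}\sup_\Omega e^{-A|t|}|\partial^\gamma v(t)|$. In case (a), let $\chi(t)=\exp\{-(A+1)\sqrt{1+|t|^2}\}$. In case (b), let $\chi$ be a smooth cutoff supported in $\Omega$ and equal to one on $T$.

The norm of $\chi v$ in the $L^2$ Sobolev space of order $M+1$ is at most $C\|v\|$. By the Sobolev embedding, $\delta_t/\chi(t)$ is a random element of the dual Hilbert space with finite fourth moment. A centered sum of $n$ independent copies has fourth moment $O(n^2)$. This gives $W_n$ with bounded fourth moment such that

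$$|(P_n-P)v|\le W_n\|v\|/\sqrt n\quad\text{for all }v. \tag{20}$$

Apply Taylor's theorem in $b$ to $\partial_t^\gamma(c_b/p^*)$ on each $U_j$, and use $\rho\ge\delta$ outside these balls. We obtain $|\partial^\gamma u_\theta(t)|\le CN(\theta)e^{C|t|}$ on $\Omega$.

In case (a), call every $\theta$ *tame*. In case (b), call $\theta$ tame if it gives weight at least $\eta$ to a compact set $B_0\supset\bigcup_jU_j$. Here $B_0$ is so large, and $\eta\le1/2$ so small, that all other parameters satisfy $p_\theta\le p^*/e$ on $T$. Those parameters have $H_n\ge1$ and $N>\epsilon_0$, so (19) holds for them.

A tame parameter satisfies $1+u_\theta\ge e^{-C|t|}/C$ on $\Omega$. Therefore $\|\log(1+u_\theta)\|\le CN$, provided $A$ is large enough. Since $\omega(u)\le u^2/(1+u)$, we also have $H\le CV$. By (20), $n|H_n-H|\le CW_n\sqrt nN$. Lemma 1 and Young's inequality now give (19). **(Q.E.D)**

### 5.2 Proof of Theorem 1

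**Upper bound on $Z$.** By (19), $Z\le e^{CW_n^2}\int e^{-nV/C}\varphi\,d\theta$. The region $N>\epsilon_0$ contributes at most $e^{-n/C}$ to this integral, which is negligible since $I_n\ge3^{-\phi_0}$. By symmetry, it remains to integrate over $\mathcal M$. There we use

$$V\ge\sum_{j<K_0}\alpha_j^2+\sum_{j\le K_0}|\beta_j|^2+\sum_{k>K_0}\{a_kh(b_k)+a_k^2\rho(b_k)^4\}.$$

Fix $(a_k,b_k)_{k>K_0}$, and eliminate $a_{K_0}$ by the constraint on the weights. The map from the remaining $2\lambda_0$ coordinates to $(\alpha_1,\dots,\alpha_{K_0-1},\beta_1,\dots,\beta_{K_0})$ is injective, with Jacobian $\prod_{j\le K_0}a_j^M\asymp1$. The prior factors of the first $K_0$ components are also of order one. Integration over these coordinates therefore contributes at most $Cn^{-\lambda_0}$.

Each of the other components contributes

$$\int_B\varphi(b)\int_0^1a^{\phi_0-1}e^{-n(ah+a^2\rho^4)/C}da\,db\le C\int_B\frac{\varphi(b)\,db}{(1+nh+\sqrt n\rho^2)^{\phi_0}}=Cn^{-\phi_0}I_n. \tag{21}$$

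Hence $Z\le Ce^{CW_n^2}n^{-\lambda_0-R\phi_0}I_n^R$.

**Lower bound on $Z$.** Let $q_j\ge0$ and $q_j^{(3)}$ be the quadratic and cubic Taylor terms of $h$ at $b_j^*$. For $|v|\le\delta$, the inequalities $h(b_j^*\pm2v)\ge0$ imply $|q_j^{(3)}(v)|\le q_j(v)/2+C|v|^4$. Thus

$$\tfrac12q_j(v)-C|v|^4\le h(b_j^*+v)\le\tfrac32q_j(v)+C|v|^4. \tag{22}$$

In the coordinates used above, restrict the integral to $|\alpha_j|\le n^{-1/2}$ for $j<K_0$, to $|\beta_j|\le n^{-1/2}$ for $j\le K_0$, and to

$$a_k\le\frac{\epsilon}{1+nh(b_k)+\sqrt n\rho(b_k)^2}\qquad(k>K_0).$$

The total weight outside $\bigcup_jU_j$ is then $O(n^{-1/2})$, and hence so is $\alpha_{K_0}$. Moreover,

$$a_j(b_j-b_j^*)=\beta_j-\sum_{k>K_0,\ b_k\in U_j}a_k(b_k-b_j^*). \tag{23}$$

For a small fixed $\epsilon$, these coordinates therefore describe points of $\mathcal M$. Their prior mass is at least $n^{-\lambda_0-R\phi_0}I_n^R/C$.

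Each summand $w=a_k(b_k-b_j^*)$ in (23) satisfies $|w|^4\le C/n$. By (22), it also satisfies

$$q_j(w)\le Ca_k^2\{h(b_k)+\rho(b_k)^4\}\le C/n.$$

Since $\sqrt{q_j}$ is a seminorm, the same two bounds hold for $b_j-b_j^*$. A second use of (22) gives $h(b_j)\le C/n$. Thus $V\le C/n$ throughout the region, and (19) completes the proof of (14).

**Upper bound on $\overline F$.** We use the two configurations corresponding to the phases of [12]. Put $\kappa=(M+1)/2-\phi_0$. Represent $p^*$ by a $K$-component parameter $\theta^\circ$ as follows. If $\kappa>0$, append $R$ components of weight zero. Otherwise, split one component into $R+1$ equal copies. For $Q=p(Y^n|X^n,\theta^\circ)$,

$$\overline F[Q]=-\log\int e^{\ell_Q(\theta)-\ell_Q(\theta^\circ)}\varphi(\theta)d\theta.$$

Both $h$ and $\nabla h$ vanish at the $b_j^*$, so (20) gives

$$|n_k-na_k^\circ|+|S_k-n_k\nabla g(b_k^\circ)|\le CW_n\sqrt n.$$

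Restrict the integral to $|a_k-a_k^\circ|,|b_k-b_k^\circ|\le n^{-1/2}$ when $a_k^\circ>0$, and to $a_k\le1/n$ when $a_k^\circ=0$. In the latter case $n_k=0$ and $S_k=0$. This set has prior mass at least $n^{-\overline\lambda}/C$. On it, Taylor's theorem bounds the exponent below by $-C(1+W_n)$. Hence $\overline F\le\overline\lambda\log n+C(1+W_n)$.

**Lower bound on $\overline F$.** For any $Q$, the points $\hat b_k$ can be taken in a fixed compact subset of $B$. In case (b), this follows from $S_k\in n_kT$. By concavity, $S_k\cdot b-n_kg(b)$ lies below its maximum by at least $n_k\min\{|b-\hat b_k|^2,|b-\hat b_k|\}/C$. Since $\varphi(b)$ is bounded, the $b_k$-integral in $\Lambda$ is at most $C(1+n_k)^{-M/2}$.

For the Dirichlet integral, use $\Gamma(x+\phi)\asymp x^xe^{-x}(1+x)^{\phi-1/2}$ on $x\ge0$. Together with (12) and (19), these estimates give

$$\overline F[Q]\ge\frac{nN(\hat\theta)^2}C+\Big(K\phi_0-\frac12\Big)\log n+\kappa\sum_k\log(1+n_k)-C(1+W_n^2).$$

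If $\kappa\le0$, the required lower bound follows from $n_k\le n$. If $\kappa>0$ and $N(\hat\theta)>\epsilon_0$, it follows from the first term. In the remaining case, relabel so that $\hat\theta\in\mathcal M$. Then

$$\overline F[Q]\ge\overline\lambda\log n+\frac{nN(\hat\theta)^2}C+\kappa\sum_{k>K_0}\log(1+n_k)-C(1+W_n^2). \tag{24}$$

This proves (15) and (16).

Finally, $h\le C\rho^2$. Thus $I<\infty$ requires $\phi_0<M/2$, and $I_n\ge n^{\phi_0-M/2}/C$ always holds. If $\phi_0>(M+1)/2$, the braces in (16) are at least $\frac12\log n-C$. Otherwise they increase to $\log I$. This proves the last assertion. **(Q.E.D)**

### 5.3 Proof of Theorem 2

By Theorem 1, $\Delta$ is bounded in $L^2$, so it suffices to prove convergence in probability. Let $Z_0$, $F_0$, $\overline F_0$ and $\varphi_0$ refer to the $K_0$-component model.

**Step 1: the model without redundancy.** This is the regular calculation of [14], included for completeness. Near $\theta^*$ we have $N\asymp|\theta-\theta^*|$, so $J$ is positive definite by Lemma 1. Put

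$$L_n=\min nH_n+\lambda_0\log\frac n{2\pi}-\log\varphi_0(\theta^*),$$

where the minimum is over $K_0$-component parameters. The uniform law of large numbers gives $H_n\to H$ in $C^2$ near $\theta^*$, and (19) controls the tails. Laplace's method at the $K_0!$ modes yields

$$F_0=L_n+\tfrac12\log|J|-\log K_0!+o_p(1).$$

Whenever $\hat\theta\to\theta^*$, Laplace's method also gives

$$\Lambda(Q)=\lambda_0\log\frac n{2\pi}-\log\varphi_0(\theta^*)+\tfrac12\log|J_c|+o_p(1).$$

After relabeling, the optimal $Q$ has $\hat\theta\to\theta^*$, by (12), (15) and (19). The first two terms of (12) sum to at least $\min nH_n$. Equality holds for $Q=p(Y^n|X^n,\theta_{\rm ML})$, because the maximum likelihood estimator $\theta_{\rm ML}\to\theta^*$ is then a stationary point of the concave function $\ell_Q$. Hence

$$\overline F_0-F_0=\log K_0!+\tfrac12\log(|J_c|/|J|)+o_p(1). \tag{25}$$

From now on, $R>0$ and $I<\infty$. In particular, $\kappa>0$.

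**Step 2: redundant components in the Bayesian learning.** For $k>K_0$, put $s_k=na_k$, and let $\sigma=\sum_{k>K_0}a_k$. Put $\theta'=\{a_j/(1-\sigma),b_j\}_{j\le K_0}$. Under the prior, $\theta'$ has law $\varphi_0$ and is independent of $(s_k,b_k)_{k>K_0}$. The latter variables have density

$$\Gamma_*\,n^{-R\phi_0}(1-\sigma)^{K_0\phi_0-1}\prod_{k>K_0}\frac{s_k^{\phi_0-1}\varphi(b_k)}{\Gamma(\phi_0)},\qquad \Gamma_*=\frac{\Gamma(K\phi_0)}{\Gamma(K_0\phi_0)}. \tag{26}$$

Let $\mathcal A_L=\{|\theta'-\theta^*|\le L/\sqrt n,\ \max_ks_k\le L\}$. We have

$$\frac{p_\theta}{p_{\theta'}}=1+\frac1n\sum_{k>K_0}s_k\Big(\frac{c_{b_k}}{p_{\theta'}}-1\Big).$$

On $\mathcal A_L$, we have $c_b/p_{\theta'}\le Ce^{C|t|}$, and $P_n(c_b/p_{\theta'})\to1-h(b)$ uniformly by (20). Expanding the logarithm gives, uniformly on $\mathcal A_L$,

$$nH_n(\theta)=nH_n(\theta')+\sum_{k>K_0}s_kh(b_k)+o_p(1).$$

Since $\int_0^\infty s^{\phi_0-1}e^{-sh}ds=\Gamma(\phi_0)h^{-\phi_0}$, the contribution of $\mathcal A_L$ to $Z$ is asymptotic to $(Z_0/K_0!)\,\Gamma_*n^{-R\phi_0}I^R$, as first $n\to\infty$ and then $L\to\infty$. Relabeling produces $K!/R!$ disjoint copies of $\mathcal A_L$.

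To bound the complement, repeat the upper bound on $Z$ over $\mathcal M\setminus\mathcal A_L$. Relative to $e^{CW_n^2}n^{-\lambda_0-R\phi_0}$, the part where some $s_k>L$ contributes at most

$$C\int_B\varphi(b)\int_L^\infty s^{\phi_0-1}e^{-sh(b)/C}ds\,db.$$

This tends to zero because $I<\infty$. On the remaining part, the vector of coordinates $(\alpha,\beta)$ has length at least $L/(C\sqrt n)$ for large $n$, so its contribution is a vanishing gaussian tail. Therefore

$$F=F_0+R\phi_0\log n-\log\Gamma_*-R\log I-\log\binom K{K_0}+o_p(1). \tag{27}$$

**Step 3: redundant components in the VB learning.** Consider distributions $r$ with the following independent factors.

- The law $r'$ of $\theta'$ has the form (11) for the $K_0$-component model, with $(n_j,S_j)/n\to(a_j^*,a_j^*\nabla g(b_j^*))$ in probability.
- The vector $(1-\sigma,(a_k)_{k>K_0})$ is Dirichlet with parameters $n-\sum_{k>K_0}n_k+K_0\phi_0$ and $(n_k+\phi_0)_{k>K_0}$.
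- For $k>K_0$, $b_k$ follows the $b$-marginal of $r_{n_k,S_k}$, where $(n_k,S_k)=O_p(1)$.

After relabeling, the optimal $r$ belongs to this class. Its factorization follows from (11). Equations (15) and (24) give the convergence of the first $K_0$ components, and $n_k=O_p(1)$ for the others. In case (b), this also bounds $S_k$. In case (a), optimality of $Q$ gives $\langle y_i^k\rangle\le C(n_k+\phi_0)e^{C|t_i|}/n$, so again $S_k=O_p(1)$.

For any $r$ in the class, put $\tau=\langle\log(1-\sigma)\rangle_r=O_p(1/n)$. With $\psi$ the digamma function, $\langle\log s_k\rangle_r=\psi(n_k+\phi_0)+o_p(1)$. Dividing the density of $r$ by the prior and using (26), we obtain

$$\mathrm{KL}(r\|\varphi)=\mathrm{KL}(r'\|\varphi_0)+R\phi_0\log n-\log\Gamma_*+n\tau+\sum_{k>K_0}\mathrm{KL}(r_{n_k,S_k}\|r_{0,0})+o_p(1).$$

Also,

$$\tilde p_r=e^\tau\tilde p_{r'}+\frac{1+o_p(1)}n\sum_{k>K_0}v_{n_k,S_k}.$$

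Under $r'$, the means of the log weights, of $b_j$ and of $g(b_j)$ converge to their values at $\theta^*$. Hence $|\log(\tilde p_{r'}/p^*)|\le o_p(1)(1+|t|)$. Each $\log v_{n_k,S_k}$ is affine in $t$, with coefficients $O_p(1)$. The uniform law of large numbers now gives

$$nP_n\log\tilde p_r=n\tau+nP_n\log\tilde p_{r'}+\sum_{k>K_0}P(v_{n_k,S_k}/p^*)+o_p(1).$$

The terms $n\tau$ cancel in (10), leaving

$$\overline F[r]=\overline F_0[r']+R\phi_0\log n-\log\Gamma_*-\sum_{k>K_0}\Psi(n_k,S_k)+o_p(1).$$

For a lower bound on $\overline F$, apply this identity to the optimal $r$. For an upper bound, take the optimal $r'$ of Step 1 and a fixed pair $(m,S)$ that nearly maximizes $\Psi$. Together they give

$$\overline F=\overline F_0+R\phi_0\log n-\log\Gamma_*-R\log\overline I+o_p(1). \tag{28}$$

Equations (25), (27) and (28) prove (17). **(Q.E.D)**

### 5.4 Proof of Theorem 3

Call $P$ *nondegenerate* if it has a nonzero absolutely continuous part and some finite mixture $p^*$ satisfies $h\ge\rho^2/C$. Then (i), (ii) and (iii) hold for every $K\ge K_0$, and $h\asymp\rho^2$. The integral $I_n$ has order $1$, $\log n$ or $n^{\phi_0-M/2}$, according as $\phi_0$ is below, equal to or above $M/2$. Theorems 1 and 2 thus give (18) for $K\ge K_0$.

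**Step 1: nondegeneracy is open.** Let $P'$ be close to a nondegenerate $P$. Since $J$ is positive definite, the implicit function theorem gives a stationary point of $P'\log p_\theta$ near $\theta^*$ in the $K_0$-component model. Define $h'$ by (3), using $P'$ and this mixture.

By stationarity, $h'$ and $\nabla h'$ vanish at the new atoms. Moreover, $h'$ is close to $h$ uniformly on $B$, and in $C^2$ near the atoms, where the Hessian of $h$ is positive definite. Hence $P'$ is nondegenerate with the same $K_0$.

**Step 2: nondegeneracy is dense.** After a small change, we may assume that $P$ dominates a positive multiple of Lebesgue measure on $T$. For a probability measure $G$ on $B\cup\{\infty\}$, put $p_G=\int c_b\,dG$. By compactness and upper semicontinuity, some $G$ maximizes $P\log p_G$.

Put $d\mu=dP/p_G$ and $D(b)=\int c_b\,d\mu$. As in (4), $D\le1$, and $G$ is carried by the compact set $\{D=1\}\subset B$. Choose a finite mixture $p^*$ with atoms $b_j^*$ in this set such that $p^*/p_G$ is uniformly close to one on $T$.

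Let $\chi\ge0$ be a nonzero smooth function supported in the interior of $T$. Put $\Pi(b)=\prod_j|b-b_j^*|^2$, and define

$$dP'=p^*(t)\,\{d\mu-\epsilon\,\Pi(-\partial_t)\chi(t)\,dt\}. \tag{29}$$

For small $\epsilon>0$, this measure is positive, is close to $P$, and has a nonzero absolutely continuous part. Integration by parts gives

$$1-P'(c_b/p^*)=1-D(b)+\epsilon\,\Pi(b)\int c_b\chi\,dt.$$

The right side vanishes at every $b_j^*$, so $P'$ has total mass one. It is at least $\rho^2/C$ on each compact set and tends to one at $\infty$. Thus $P'$ is nondegenerate.

**Step 3: the case $K<K_0$.** Fix such a $K$. A best $K$-component mixture exists by compactness, since positive weight at $\infty$ is never optimal. It has $K$ distinct atoms of positive weight. Otherwise, (4) and (5) would make it optimal among all finite mixtures, contradicting Lemma 1 for the $K_0$-component model.

Call $P$ *$K$-regular* if this maximizer is unique up to labels and has a nonsingular Hessian. This property is open. Indeed, a small change of $P$ changes $P\log p_\theta$ uniformly little on tame parameters, and little in $C^2$ near the maximizer. Parameters that are not tame are never optimal.

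For a $K$-regular $P$, define $H$ and $N$ relative to this maximizer. Compactness and the nonsingular Hessian give $H\ge N^2/C$ everywhere and $H\le CN^2$ on $\{N\le\epsilon_0\}$. Thus Lemma 2 holds with $V=N^2$. Stationarity gives $h=0$ and $\nabla h=0$ at the atoms. With $R=0$ and this choice of $V$, the proofs of (14), (15) and (25) use nothing more about $h$. Hence $\Delta$ converges in $L^1$.

It remains to show that $K$-regularity is dense. Choose a grid $\tau_i=\tau_0+\epsilon i$ in $T$, indexed by $i\in\{0,\dots,2K-1\}^M$, and put $\Phi(\theta)=(\log p_\theta(\tau_i))_i$. The numbers $p_\theta(\tau_i)$ are moments of the measure with masses $a_kc_{b_k}(\tau_0)$ at the points $e^{\epsilon b_k}$, where the exponential is taken coordinatewise.

Polynomials of degree at most $2K-1$ interpolate arbitrary values at $2K$ points, and arbitrary values and gradients at $K$ points. Therefore $\Phi$ determines the mixing measure. It is also an immersion wherever the atoms are distinct and the weights are positive.

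We now use a standard convexity argument for generic maximizers (compare [2]). For vectors $z$ with small positive entries, put

$$\mathcal L_z(\theta)=P\log p_\theta+z\cdot\Phi(\theta),\qquad \mathcal L(z)=\max_\theta\mathcal L_z(\theta).$$

The function $\mathcal L$ is finite and convex. By Alexandrov's theorem [5], it has a second-order expansion at almost every $z$. At such a point, for all $\theta$ and all small $\zeta$,

$$\mathcal L_z(\theta)+\zeta\cdot\Phi(\theta)\le\mathcal L(z+\zeta)\le\mathcal L(z)+\zeta\cdot\nabla\mathcal L(z)+C|\zeta|^2.$$

Optimizing over $\zeta$ gives

$$\mathcal L(z)-\mathcal L_z(\theta)\ge\min\{1,|\Phi(\theta)-\nabla\mathcal L(z)|^2\}/C.$$

The normalization of $P+\sum_iz_i\delta_{\tau_i}$ has the same $K_0$ by Step 1. It is $K$-regular by the last inequality and the properties of $\Phi$.

For each value of $K_0$, only finitely many $K<K_0$ occur. The nondegenerate measures that are $K$-regular for all $K<K_0$ therefore form an open dense set. **(Q.E.D)**

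## 6 Discussion and Conclusion

We have characterized when the VB error of a redundant mixture is bounded, and we have found its limit.

First, we return to the comparison in [12]. By (14), the Bayesian coefficient is

$$\lambda=\lambda_0+R\min\{\phi_0,M/2\}\times\begin{cases}1/2&(h\equiv0),\\ 1&(h\asymp\rho^2).\end{cases}$$

The first line agrees with [10]. At $\phi_0=1$, the second line is exactly the right side of (7). For generic true distributions and this prior, the VB error is therefore $\frac R2\log n$ for $M=1$, $R\log\log n$ for $M=2$, and bounded for $M\ge3$. For a given $p^*$, the integral $I_n$ is largest when $h\equiv0$. Up to bounded terms, the correct model is thus the least favorable case for the VB approximation.

Second, the proof shows why misspecification helps. For $\phi_0<M/2$, the VB learning gives redundant components weights of order $1/n$, whether or not the model is correct. In a correct model, the Bayesian posterior allows weights of order about $n^{-1/2}$ [10]. In an incorrect model, (5) contains a term linear in these weights. When $I<\infty$, Step 2 of Section 5.3 shows that the pairs $(na_k,b_k)$ of the redundant components become independent under the Bayesian posterior, with density

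$$\frac{s^{\phi_0-1}e^{-sh(b)}\varphi(b)}{\Gamma(\phi_0)\,I}.$$

Both methods then empty the components at the same rate. The hyperparameter threshold for this agreement is $M/2$, below the threshold $(M+1)/2$ at which the VB learning itself changes phase.

Third, consider unit-variance gaussian components with means in a ball about the origin, fitted to data from $N(0,\Sigma)$. Suppose that $M'$ eigenvalues of $\Sigma$ are less than one and the others equal one. Then $K_0=1$ and

$$h(b)=1-\exp\{-(|b|^2-b^T\Sigma b)/2\}.$$

For $K\ge2$, the error is bounded exactly when $\phi_0<M'/2$, and its limit is then $\log K+(K-1)\log(I/\overline I)$. An arbitrarily small deficit of variance can therefore remove the logarithmic divergence.

Lastly, we note the limits of these results. They concern the global minimum of the variational functional, which an iterative algorithm may miss. Condition (iii) excludes gaussian components with unknown covariance, and genericity is proved only for compactly supported true distributions. Extending the criterion $I<\infty$ to unknown covariances, and to atoms on the boundary of $B$, is left open.

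## References

[1] H. Attias, "Inferring parameters and structure of latent variable models by variational Bayes," *Proc. of UAI*, 1999.

[2] J. Bolte, A. Daniilidis, A. S. Lewis, "Generic optimality conditions for semialgebraic convex programs," *Mathematics of Operations Research*, 36, 2011.

[3] L. D. Brown, *Fundamentals of Statistical Exponential Families*, IMS Lecture Notes–Monograph Series, 1986.

[4] J. Chen, "Optimal rate of convergence for finite mixture models," *Annals of Statistics*, 23, 1995.

[5] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992, Section 6.4.

[6] A. Guha, N. Ho, X. Nguyen, "On posterior contraction of parameters and interpretability in Bayesian mixture modeling," arXiv:1901.05078.

[7] B. G. Lindsay, "The geometry of mixture likelihoods: a general theory," *Annals of Statistics*, 11, 1983.

[8] T. M. Pham, D. Le, N. Ho, "Weak limits and phase transitions in variational inference for mixture models," arXiv:2612.16309.

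[9] Y. Polyanskiy, M. Sellke, "Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior," arXiv:2503.20193.

[10] J. Rousseau, K. Mengersen, "Asymptotic behaviour of the posterior distribution in overfitted mixture models," *Journal of the Royal Statistical Society B*, 73, 2011.

[11] C. Wang, Y. Yang, "Estimating the number of components in finite mixture models via variational approximation," arXiv:2404.16746.

[12] K. Watanabe, S. Watanabe, "Variational Bayesian stochastic complexity of mixture models," *Advances in Neural Information Processing Systems* 18, 2005.

[13] K. Yamazaki, S. Watanabe, "Singularities in mixture models and upper bounds of stochastic complexity," *Neural Networks*, 16, 2003.

[14] Y. Zhang, Y. Yang, "Bayesian model selection via mean-field variational approximation," arXiv:2312.10607.
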